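\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\sfN}{\mathsf{N}}
\newcommand{\wO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Rem}{Rem}

\title{The quantum cost of non-linear Monte Carlo in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nested expectation averages a non-linear function of a conditional mean. Blanchet, Hamoudi, Szegedy and Wang estimated it with $\wO(1/\eps)$ quantum queries when the mean is a scalar and the function is Lipschitz. They asked for the optimal dependence on the dimension, the Lipschitz constant and the variances. We determine the query complexity up to a constant factor, jointly in these parameters, the accuracy and the failure probability, for every H\"older order $0<s\le2$. For a Lipschitz function of a $d$-dimensional mean it is $\Theta\big(\sqrt d\,\eps^{-1}\log(1+1/(\eps\sqrt d))\big)$, so no polynomial speedup survives when $d\ge\eps^{-2}$. For $1<s<2$ it is $\Theta(\min\{d^{1-s/2}\eps^{-1},\eps^{-2/s}\})$, which can be polynomially smaller than what earlier methods give. For a Lipschitz gradient it is $\Theta(\eps^{-1}\log(1+\min\{d,1/\eps\}))$. The algorithm reads out all levels of a multilevel decomposition in one step. The lower bound shows that the costs of these levels must add.
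\end{abstract}

\section{Introduction}

Quantum computers reduce the cost of estimating a mean to accuracy $\eps$ from $\eps^{-2}$ to $\eps^{-1}$ \cite{Mon,KO}. For the mean of a random vector, the advantage shrinks as the dimension grows and eventually disappears \cite{CHJ}. Many simulation problems lie between these two cases. Their answer is a single number, but it depends non-linearly on the mean of a long vector. We determine how much of the quantum advantage such problems retain.

\subsection{Nested expectation}

Let $(X,Y)$ be a random pair in $\mathcal X\times\mathcal Y$. Given $\phi:\mathcal X\times\mathcal Y\to\R^d$ and $g:\mathcal X\times\R^d\to\R$, the target is
\begin{equation}\label{eq:target}
\mu:=\E\big[g(X,\gamma(X))\big],\qquad \gamma(x):=\E[\phi(X,Y)\mid X=x].
\end{equation}
In Bayesian experiment design, $d=1$. In value-of-information calculations, $d$ is the number of treatments. In conditional stochastic optimization, $d$ is the output dimension of the inner model.

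For Lipschitz $g$, classical multilevel Monte Carlo (MLMC) costs $O(\eps^{-2}\log^2(1/\eps))$ \cite{Giles}. Blanchet, Hamoudi, Szegedy and Wang \cite[Theorem 3.2]{BHSW} gave a quantum algorithm for $d=1$ of cost
\begin{equation}\label{eq:old}
\wO\big(K\sqrt{SV}\log(1/\delta)/\eps\big).
\end{equation}
Here $K$ is the Lipschitz constant, $V$ bounds the inner second moment, $S$ bounds the outer variance, $\delta$ is the failure probability, and $\wO$ hides logarithms. They noted that the estimator of \cite{CHJ} extends their method to vectors. They left open whether the resulting dependence on the parameters other than $\eps$ is optimal.

Later work has added more layers. Sun, Wang and Blanchet \cite{SWB} treat any fixed number of scalar nestings. For one nesting, their cost for root-mean-square error $\eps$ is $O(\eps^{-1}\log^4(1/\eps))$. Raat et al.\ \cite{Raat} treat game trees that alternate averages with extrema. The optimality claims in \cite{BHSW,SWB} rest on the $\Omega(1/\eps)$ bound for scalar means \cite{NW}, which involves neither the dimension nor the non-linearity.

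\subsection{Our contribution}

We prove matching upper and lower bounds for \eqref{eq:target}. For $K$-Lipschitz $g$, the query complexity is
\begin{equation}\label{eq:lip}
\Theta\left(\frac{\log(1/\delta)}{\eps}\left[\sqrt S+K\sqrt{dV}\,\log\left(1+\frac{\min\{\sqrt S,\,K\sqrt{V/d}\}}{\eps}\right)\right]\right)
\end{equation}
whenever $\eps$ is at most a small constant times $\sqrt S$. All constants are absolute, and $V$ only needs to bound the conditional \emph{variance}. This strengthens \eqref{eq:old} and answers the question of \cite{BHSW}. Up to logarithms, the replacement of the product $K\sqrt{SV}$ by a sum can also be obtained by rescaling their algorithm.

Formula \eqref{eq:lip} is the case $s=1$ of a theorem for all H\"older orders $s\in(0,2]$, summarized in Table~\ref{tab:cost}.

\begin{table}[H]
\centering
\caption{Quantum cost of \eqref{eq:target} with all parameters other than $d$ and $\eps$ fixed. The middle column is the best bound obtained by directly adapting \cite{An} or \cite{BHSW,CHJ}; see Section~\ref{sec:mlmc}.}
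\label{tab:cost}
\smallskip
\begin{tabular}{lll}
\toprule
Smoothness of $g$ & Earlier methods & This paper\\
\midrule
$0<s<1$ & $\wO(\min\{\sqrt d\,\eps^{-1/s},\eps^{-2/s}\})$ & $\Theta(\min\{\sqrt d\,\eps^{-1/s},\eps^{-2/s}\})$\\[2pt]
$s=1$ & $\wO(\min\{\sqrt d\,\eps^{-1},\eps^{-2}\})$ & $\Theta\big(\sqrt d\,\eps^{-1}\log(1+1/(\eps\sqrt d))\big)$\\[2pt]
$1<s<2$ & $\wO(\min\{\sqrt d\,\eps^{-1},\eps^{-2/s}\})$ & $\Theta(\min\{d^{1-s/2}\eps^{-1},\eps^{-2/s}\})$\\[2pt]
$s=2$ & $\wO(\eps^{-1})$ & $\Theta(\eps^{-1}\log(1+\min\{d,1/\eps\}))$\\
\bottomrule
\end{tabular}
\end{table}

We point out three consequences.
\begin{itemize}
\item The factor $\sqrt d$ is necessary for Lipschitz $g$, although the output is a scalar. When $d\ge\eps^{-2}$, every quantum algorithm needs $\Omega(\eps^{-2})$ queries.
\item For $1<s<2$, the algorithm gains a polynomial factor. For example, at $s=3/2$ and $d=\eps^{-2/3}$ the cost falls from $\eps^{-4/3}$ to $\eps^{-7/6}$.
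\item For a Lipschitz gradient, the dimension costs a logarithmic factor, and this factor cannot be removed.
\end{itemize}

Section~\ref{sec:background} recalls the tools. Section~\ref{sec:main} states the theorems and describes the algorithm. Sections~\ref{sec:app} and~\ref{sec:lim} discuss applications and limitations. The appendices contain the proofs.

\section{Multilevel Monte Carlo and State Conversion}\label{sec:background}

\subsection{Quantum-accelerated MLMC}\label{sec:mlmc}

MLMC approximates $\mu$ by a telescoping sum $\sum_l\E\Delta_l$. Suppose $\Delta_l$ has root-mean-square size $h_l$ and costs $C_l$ to generate. An et al.\ \cite{An} apply quantum mean estimation to each term. With logarithmically many levels this costs $\wO(\sum_l h_lC_l/\eps)$.

Two choices of levels are available from earlier work. The antithetic differences of sample means in \cite[Section 9.1]{Giles} have $C_l=O(h_l^{-2/s})$ in any dimension. The levels of \cite{BHSW} use a quantum inner estimator. With the one from \cite{CHJ}, they have $C_l=\wO(\sqrt d\,h_l^{-1/\min\{s,1\}})$. These two choices give the middle column of Table~\ref{tab:cost}.

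\subsection{State conversion}

Let $\calW$ be a finite set of input strings. A \emph{factorization} of a matrix $M$ indexed by $\calW$, with \emph{weights} $(\mathsf a_w,\mathsf b_{w'})$, is a family of vectors satisfying
\[
M(w,w')=\sum_{i:\,w_i\ne w'_i}\ip{u_{w,i}}{v_{w',i}},\qquad
\sum_i\|u_{w,i}\|^2\le\mathsf a_w,\qquad \sum_i\|v_{w',i}\|^2\le\mathsf b_{w'}.
\]
The infimum of $(\max_w\mathsf a_w\cdot\max_{w'}\mathsf b_{w'})^{1/2}$ is the filtered $\gamma_2$ norm of Lee, Mittal, Reichardt, \v Spalek and Szegedy \cite{LMRSS}. We write it as $\|M\|_{\rm q}$. For $F:\calW\to\R$, let $|F|_{\rm q}$ be the norm of the matrix $F(w)-F(w')$. This is a seminorm that vanishes on constants.

\begin{theorem}[Constant-error case of Theorem 4.1 in \cite{LMRSS}]\label{thm:conv}
Let $(\chi_w)_{w\in\calW}$ be unit vectors, and let $M(w,w')=1-\ip{\chi_w}{\chi_{w'}}$. A quantum algorithm can prepare $\chi_w$ within trace distance $0.01$ using $O(1+\|M\|_{\rm q})$ queries to $w$. The constant is absolute.
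\end{theorem}

We combine factorizations first and convert to an algorithm afterwards. This way of avoiding error accumulation comes from \cite{LMRSS} and underlies the transducers of \cite{BJY}. Cornelissen, Apers and Gribling \cite{CAG} have applied it to mean estimation.

\section{Main Algorithm}\label{sec:main}

Fix $s\in(0,2]$. Norms on $\R^d$ are Euclidean, and from now on implicit constants depend only on $s$. The bounds in the following assumptions are known to the algorithm.

\begin{enumerate}
\item If $s\le1$, then $|g(x,z)-g(x,z')|\le K\|z-z'\|^s$, and we set $B=0$. If $s>1$, then $\|\nabla_zg(x,z)-\nabla_zg(x,z')\|\le K\|z-z'\|^{s-1}$ and $\|\nabla_zg\|\le B$, where $B>0$.
\item For $p=2\max\{1,s\}$ and every $x$, we have $\E[\|\phi(X,Y)-\gamma(x)\|^p\mid X=x]\le V^{p/2}$.
\item $\mathrm{Var}[g(X,\gamma(X))]\le S$.
\item A quantum query to $\phi$, to $g$, or (if $s>1$) to $\nabla_zg$ has unit cost.
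\item Classical programs generate $X$, and $Y$ given $X=x$, from uniform seeds. Running either program reversibly on a superposition of its inputs has unit cost.
\end{enumerate}

For $s=d=1$ this is the setting of \cite{BHSW}, with a central moment in place of their raw moment. We use the following finite-precision conventions. Seeds and values of $\phi$ lie in known finite sets, some bound on $|g(x,0)|$ is known, and $g$ and $\nabla_zg$ can be evaluated at rational points to any requested precision. None of these sizes affects the number of queries.

Define
\begin{equation}\label{eq:Lambda}
r(h):=\Big(\frac hK\Big)^{1/s},\qquad
Q(h):=\min\Big\{\frac{\sqrt{dV}}{r(h)},\frac V{r(h)^2}\Big\},\qquad
\Lambda:=\sqrt S+B\sqrt V+\int_\eps^{\sqrt S}Q(h)\,dh.
\end{equation}
One can think of $Q(h)$ as the cost of locating $\gamma(x)$ within distance $r(h)$. The function $Q$ is decreasing, and $Q(h/t)\le t^{2/s}Q(h)$ for $t\ge1$.

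\begin{theorem}\label{thm:upper}
Under Assumptions 1--5, for $0<\eps\le\sqrt S/2$ and $0<\delta\le1/3$, a quantum algorithm estimates $\mu$ within $\eps$, with probability at least $1-\delta$, at cost $O(\Lambda\log(1/\delta)/\eps)$.
\end{theorem}

Larger $\eps$ is covered by replacing $S$ with $4\eps^2$.

\begin{theorem}\label{thm:lower}
There is $c_s>0$ with the following property. Let $d\ge1$, $K,V,S>0$, $0<\eps\le c_s\sqrt S$ and $0<\delta\le1/3$. If $s>1$, suppose also that $B\ge KV^{(s-1)/2}$. On sufficiently large finite sample spaces, every quantum algorithm with error at most $\eps$ and success probability at least $1-\delta$ on all instances satisfying Assumptions 1--5 has cost $\Omega(\Lambda\log(1/\delta)/\eps)$. This holds even if the samplers are fixed and $\|\phi\|^2\le V$ everywhere.
\end{theorem}

The condition on $B$ lets the gradient vary as much as its H\"older bound allows over a distance $\sqrt V$.

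\begin{corollary}\label{cor:rates}
For $s=1$, the query complexity in the range of Theorem~\ref{thm:lower} is \eqref{eq:lip}. For $K=V=S=1$, $\delta=1/3$ and $\eps\le c_s$, with $B=1$ when $s>1$, it is given by the last column of Table~\ref{tab:cost}.
\end{corollary}

\subsection{Roadmap}

\textbf{Where do the earlier methods lose?}

The levels of \cite{BHSW} are controlled by the Lipschitz constant alone, so additional smoothness does not improve their analysis. Antithetic sample means benefit from smoothness, but are expensive at fine accuracy. Both methods also split the error budget among separate estimates, which costs logarithms.

\medskip\noindent\textbf{How are these losses avoided?}

We use sample means at coarse levels and quantum estimates at fine levels, switching at the threshold identified in \cite{CHJ}. A control variate removes the linear part of every level difference. This requires unbiased inner estimates, so we design the levels as though exact Gaussian draws centered at $\gamma(x)$ were available.

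Encode an instance as a string $w$ of oracle values. It includes an entry $\phi_w(a,b)$ for each outer seed $a$ and inner seed $b$, and we write $\gamma_w(a)=\E_b\phi_w(a,b)$. All strings considered come from instances satisfying Assumptions 1--3. An \emph{ideal procedure} does the following:
\begin{itemize}
\item It draws finitely many random seeds, including an outer seed $a$.
\item It receives independent vectors $Z_i\sim\mathcal N(\gamma_w(a),\eta_i^2I_d)$, for a fixed finite list of $\eta_i>0$.
\item It adaptively reads at most $t\ge1$ entries of $w$. It then outputs a real number $\Delta$ that grows at most polynomially in the $Z_i$.
\end{itemize}
Its \emph{price} is $t+(V\sum_i\eta_i^{-2})^{1/2}$. The next two lemmas turn prices into actual query costs.

\begin{lemma}\label{lem:price}
Consider an ideal procedure of price $C$. Its output can be sampled within total variation distance $0.01$ using $O(C)$ queries. If $\E_w\Delta^2\le h^2$ for every $w\in\calW$, then $F(w)=\E_w\Delta$ satisfies $|F|_{\rm q}=O(hC)$.
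\end{lemma}

\begin{lemma}\label{lem:read}
Any $F:\calW\to\R$ can be estimated within $\eps$, with probability at least $0.98$, using $O(1+|F|_{\rm q}/\eps)$ queries.
\end{lemma}

Since $|\cdot|_{\rm q}$ obeys the triangle inequality, one application of Lemma~\ref{lem:read} estimates the whole telescoping sum.

\subsection{Our algorithm}

Let $h_l=2^{-l}\sqrt S$ and $r_l=r(h_l)$. The ideal inner estimator $\calB_l(x)$ returns a draw from $\mathcal N(\gamma(x),r_l^2I_d/d)$ if $r_l^2\le V/d$. Otherwise it returns the average of $\lceil V/r_l^2\rceil$ conditional samples of $\phi$. Put $\ell=\nabla_zg$ if $s>1$, and $\ell=0$ if $s\le1$. In the latter case, draws used only in the inner products below are omitted.

\begin{algorithm}[H]
\caption{The ideal procedure $\calA_l$ (all inner draws are independent given $x$)}
\begin{algorithmic}[1]
\STATE Sample $x$. Draw $Z$ and $Z'$ from $\calB_l(x)$.
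\IF{$l=0$}
\STATE Draw $Z''\sim\mathcal N(\gamma(x),SB^{-2}I_d)$.
\STATE \textbf{Output:} $\Delta_0=g(x,Z)-\ip{\ell(x,Z')}{Z-Z''}$.
\ELSE
\STATE Draw $Z''$ from $\calB_{l-1}(x)$.
\STATE \textbf{Output:} $\Delta_l=g(x,Z)-g(x,Z'')-\ip{\ell(x,Z')}{Z-Z''}$.
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:levels}
There is $C_*\ge1$, depending only on $s$, such that:
\begin{enumerate}
\item \textbf{Price:} $\calA_l$ has price $O(1+Q(h_l))$, with an extra $B\sqrt{V/S}$ when $l=0$.
\item \textbf{Bias:} $|\sum_{l=0}^L\E\Delta_l-\mu|\le C_*h_L$ for every $L$.
\item \textbf{Second moment:} $\|\Delta_0-\mu\|_{L^2}\le C_*h_0$, and $\|\Delta_l\|_{L^2}\le C_*h_l$ for $l\ge1$.
\end{enumerate}
\end{lemma}

\begin{algorithm}[H]
\caption{\textsc{Joint-Readout}}\label{alg:main}
\begin{algorithmic}[1]
\STATE Let $L$ be the least integer with $C_*h_L\le\eps/2$.
\STATE Sample an output $m$ of $\calA_0$ using Lemma~\ref{lem:price}.
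\STATE Let $\calW_m$ be the set of strings with $\E_w(\Delta_0-m)^2\le(11C_*)^2S$.
\STATE Apply Lemma~\ref{lem:read}, with accuracy $\eps/2$, to $F(w)=\sum_{l=0}^L\E_w\Delta_l$ on $\calW_m$.
\STATE \textbf{Output:} the resulting estimate (or $m$, if $\calW_m$ is empty).
\end{algorithmic}
\end{algorithm}

\paragraph{Proof sketch:} The pilot value $m$ centers level zero. By Lemma~\ref{lem:price}, level $l$ then contributes $O(h_l+h_lQ(h_l))$ to $|F|_{\rm q}$, with an extra $O(B\sqrt V)$ at level zero. These contributions sum to $O(\Lambda)$. Appendix~\ref{app:upper} gives the full proof.

\paragraph{Optimality of our algorithm:} The difficulty is to make all levels hard at once without dividing the variance budget among them. We give each conditional mean a base-$q$ expansion whose digits are vectors from two well-separated sets. A smooth outer function can recognize the set to which each digit belongs. The two sets have equal moments up to degree $\Omega(d)$, so low-degree polynomials cannot.

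From this we build a one-parameter family of input distributions. Along it, every digit pushes $\mu$ in the same direction. The effects of different digits on a query lie in almost orthogonal subspaces, so their sum stays bounded. Appendix~\ref{app:lower} gives the full proof.

\section{Applications}\label{sec:app}

We apply Theorem~\ref{thm:upper} to three examples from \cite{BHSW}, omitting the factor $\log(1/\delta)$.

\medskip\noindent\textbf{Bayesian experiment design:} Here $g=\log$, and the likelihood lies in $[c,1]$ with $c\le1/2$. Extend the logarithm by its tangent lines outside this interval. We may take $s=2$, $d=V=1$, $K=c^{-2}$, $B=c^{-1}$ and $S=\log^2c$. Since $Q(h)\le c^{-1}h^{-1/2}$, the nested term costs $O(c^{-1}\sqrt{\log(1/c)}/\eps)$. No logarithm of $\eps$ remains.

\medskip\noindent\textbf{Expected value of partial perfect information:} The function $g(z)=\max_jz_j$ is $1$-Lipschitz. If $V$ bounds the sum of the conditional variances of the $d$ treatments, the cost is $O((\sqrt S+\sqrt{dV}\log(\sqrt S/\eps))/\eps)$. The payoffs need not be bounded in terms of $V$.

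\medskip\noindent\textbf{Conditional stochastic optimization:} Suppose the outer loss satisfies the assumptions with $s=2$. Splitting the integral in \eqref{eq:Lambda} at $KV/d$ and $KV$ shows that one value of the objective costs $O((\sqrt S+B\sqrt V+KV\log(2d))/\eps)$.

\section{Limitations and Future directions}\label{sec:lim}

Our cost is the number of calls in Assumptions 4 and 5. Theorem~\ref{thm:conv} does not bound the number of other gates, so we make no claim about running time. The algorithm of \cite{BHSW} is built from explicit mean estimation circuits, and it would be useful to attain our bound in the same way.

The lower bound is a worst case over $g$. A particular function, such as the maximum, may be easier. Other open cases are smoothness $s>2$, inner variables with only two moments when $s>1$, and repeated nesting with vector-valued means.

\appendix

\section{Proofs for the Main Algorithm}\label{app:upper}

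We use three standard rules for factorizations. Infinite-dimensional vectors are allowed, since finitely many of them span a finite-dimensional space.
\begin{itemize}
\item[(F1)] Weights add under sums and integrals, by taking direct sums of the vectors. For a constant $t>0$, weights $(\mathsf a_w,\mathsf b_{w'})$ can be rescaled to $(t\mathsf a_w,\mathsf b_{w'}/t)$.
\item[(F2)] Multiplying entries by $\ip{u_w}{v_{w'}}$ multiplies the two weights by $\|u_w\|^2$ and $\|v_{w'}\|^2$, by taking tensor products. In particular, multiplying by $\one[w_i=w'_i]$ leaves the weights unchanged.
\item[(F3)] If $\tau(w)$ is the leaf reached in a decision tree of depth $t$, then $\one[\tau(w)\ne\tau(w')]$ has weights $(t,t)$. To see this, let $u_{w,i}=v_{w,i}$ be the basis vector of the node that queries $i$ on the path of $w$, or zero if there is none. Only the node where two paths separate contributes.
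\end{itemize}

\subsection{Analysis of ideal procedures}

\begin{proof}[Proof of Lemma~\ref{lem:price}]
First fix the seeds of the procedure, including $a$. Stack the vectors $\sqrt2Z_i/\eta_i$ into one vector. It has law $\mathcal N(m_w,2I)$, where
\[
m_w=\E_b\,p_w(b),\qquad p_w(b)=\big(\sqrt2\,\phi_w(a,b)/\eta_i\big)_i.
\]
By Assumption 2, $\E_b\|p_w(b)-m_w\|^2\le v:=2V\sum_i\eta_i^{-2}$.

When the stacked vector equals $z$, the procedure is a decision tree of depth at most $t$. Write $\tau_z(w)$ for its leaf and $D_w(z)$ for its output. Let $\xi$ be a standard Gaussian vector, $\psi$ the square root of its density, and $T_u$ translation by $u$. Define
\[
\psi_w=T_{m_w}\psi,\qquad \bar D_w(z)=\E D_w(z+\xi),\qquad f_w=\bar D_w\psi_w,\qquad A_w^2=\E D_w(m_w+\sqrt2\xi)^2.
\]
The expected output given the seeds is $F_w=\ip{f_w}{\psi_w}$. By Jensen's inequality, $|F_w|\le\|f_w\|\le A_w$.

\paragraph{A derivative bound.} Let $e$ be a unit vector. For smooth $u$ such that $u$ and its derivatives grow polynomially, Gaussian integration by parts gives
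\[
\|\partial_e(u\psi)\|^2=\E(\partial_eu(\xi))^2+\E\Big[u(\xi)^2\Big(\frac12-\frac{\ip e\xi^2}4\Big)\Big].
\]
Also $\partial_e\bar D_w(z)=\E[\ip e\xi D_w(z+\xi)]$, whose square is at most $\E D_w(z+\xi)^2$. Hence, for every vector $e$,
\begin{equation}\label{eq:deriv}
\|\partial_ef_w\|^2\le\tfrac32A_w^2\|e\|^2,\qquad \|\partial_e\psi\|^2=\tfrac14\|e\|^2.
\end{equation}

\paragraph{Splitting the difference.} Equal leaves give equal outputs. Therefore $F_w-F_{w'}=R(w,w')-R(w',w)$, where $R=R_1+R_2$ and
\begin{align*}
R_1(w,w')&=\ip{f_w}{\psi_w-\psi_{w'}},\\
R_2(w,w')&=\int\E\big[D_w(z+\xi)\,\one[\tau_{z+\xi}(w)\ne\tau_{z+\xi}(w')]\big]\psi_w(z)\psi_{w'}(z)\,dz.
\end{align*}
By (F1)--(F3), $R_2$ has weights $(tA_w^2,t)$, which we rescale to $(A_w^2,t^2)$. If there are no Gaussian draws, the integral is trivial and $R_1=0$.

\paragraph{Factoring $R_1$.} Choose a uniform inner seed $b_0$, and split $R_1$ according to whether $p_w(b_0)=p_{w'}(b_0)$. Since $R_1=\ip{(F_w,f_w)}{(1,-\psi_{w'})}$, the part where these entries differ has weights $(2A_w^2,2)$.

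Suppose they agree, and put $e_w=p_w(b)-p_w(b_0)$. Then
\[
m_w-m_{w'}=\E_b\big[\one[p_w(b)\ne p_{w'}(b)](e_w-e_{w'})\big].
\]
Substitute this into $\psi_w-\psi_{w'}=-\int_0^1T_{um_w+(1-u)m_{w'}}\partial_{m_w-m_{w'}}\psi\,du$, and integrate the $e_w$ term by parts. We obtain
\begin{align*}
R_1(w,w')=\E_b\,\one[p_w(b)\ne p_{w'}(b)]\int_0^1\Big(&\ip{T_{-um_w}\partial_{e_w}f_w}{T_{(1-u)m_{w'}}\psi}\\
&+\ip{T_{-um_w}f_w}{T_{(1-u)m_{w'}}\partial_{e_{w'}}\psi}\Big)\,du.
\end{align*}
In each inner product, the left vector depends only on $w$ and the right vector only on $w'$. Multiply by $\one[p_w(b_0)=p_{w'}(b_0)]$ and average over $b_0$. By \eqref{eq:deriv} and $\E_{b,b_0}\|e_w\|^2\le2v$, the two terms have weights $(3vA_w^2,1)$ and $(A_w^2,v/2)$. Rescale the first pair to $(A_w^2,3v)$. In total, $R_1$ has weights $(4A_w^2,2+4v)$.

\paragraph{Conclusion.} The matrix $R$ has weights $(5A_w^2,2+4v+t^2)$. Averaging over the seeds gives weights $(5h^2,O(C^2))$. Transposition preserves $\|\cdot\|_{\rm q}$, so $|F|_{\rm q}=O(hC)$.

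For the sampling claim, fix the seeds and take $D_w\equiv1$. Then $R_1=1-\ip{\psi_w}{\psi_{w'}}$ has norm $O(1+\sqrt v)$. Prepare $\psi_w$ by Theorem~\ref{thm:conv}, measure its position, and add an independent standard Gaussian. This gives the stacked vector within total variation distance $0.01$. The remaining $t$ queries are classical.
\end{proof}

\subsection{Analysis of the readout}

\begin{proof}[Proof of Lemma~\ref{lem:read}]
Put $\sigma=\eps/10$, and let $\chi_w$ be the square root of the density of $\mathcal N(F(w),\sigma^2)$. With $t=F(w)-F(w')$ and $\xi\sim\mathcal N(0,1/(4\sigma^2))$,
\[
1-\ip{\chi_w}{\chi_{w'}}=1-\E e^{\ii\xi t}=t\cdot\E\int_0^1(-\ii\xi)\,e^{\ii u\xi F(w)}e^{-\ii u\xi F(w')}\,du.
\]
The last factor is an inner product of vectors of squared norm $\E|\xi|\le1/(2\sigma)$. By (F2), the matrix on the left has norm at most $|F|_{\rm q}/(2\sigma)$. Apply Theorem~\ref{thm:conv} and measure the position. The preparation error and the Gaussian tail each contribute at most $0.01$ to the failure probability.
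\end{proof}

\subsection{Analysis of the levels}

\begin{proof}[Proof of Lemma~\ref{lem:levels}]
\textbf{Price.} The condition $r_l^2\le V/d$ holds exactly when the first term attains the minimum defining $Q(h_l)$. So each use of $\calB_l$ or $\calB_{l-1}$ adds $O(1+Q(h_l))$ to the price. The extra draw at level zero adds at most $B\sqrt{V/S}$.

\paragraph{Inner error.} Condition on $x$ and omit it from the notation. An output $Z$ of $\calB_l$ satisfies
\begin{equation}\label{eq:inner}
\E Z=\gamma,\qquad \|Z-\gamma\|_{L^p}\le3r_l.
\end{equation}
For Gaussian draws this follows from the fourth moment, since $p\le4$. For a sum of $N$ centered samples, symmetrize with random signs $\varepsilon_i$ and use $\E\|\sum_i\varepsilon_iu_i\|^4\le3(\sum_i\|u_i\|^2)^2$. Minkowski's inequality in $L^{p/2}$ then bounds the $L^p$ norm of the sum by $2\cdot3^{1/4}\sqrt{NV}$.

By Assumption 1, the remainder $\Rem(z,z')=g(z)-g(z')-\ip{\ell(z')}{z-z'}$ satisfies $|\Rem(z,z')|\le K\|z-z'\|^s$.

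\paragraph{Bias.} The vector $Z-Z''$ has mean zero and is independent of $Z'$. So every control variate has mean zero. The conditional expectations therefore telescope to $\E g(Z)$, with $Z$ drawn from $\calB_L$. By \eqref{eq:inner}, $|\E g(Z)-g(\gamma)|=|\E\Rem(Z,\gamma)|=O(h_L)$.

\paragraph{Second moment.} Direct expansion gives
\begin{align*}
\Delta_l&=\Rem(Z,Z')-\Rem(Z'',Z')\qquad(l\ge1),\\
\Delta_0-g(\gamma)&=\Rem(Z,Z')-\Rem(\gamma,Z')+\ip{\ell(Z')}{Z''-\gamma}.
\end{align*}
Since $2s\le p$, each remainder at level $l$ has $L^2$ norm $O(Kr_l^s)=O(h_l)$. The last inner product has second moment at most $S$. Finally, $\|g(X,\gamma(X))-\mu\|_{L^2}\le\sqrt S=h_0$.
\end{proof}

\subsection{Main theorem and explicit rates}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Encoding.} Fix a finite rational grid in $\R^d$. Replace each evaluation of $g$ or $\ell$ by its rounded value at the nearest grid point. The string $w$ lists these values for each outer seed, together with the entries $\phi_w(a,b)$. There are finitely many such strings, and a query to one costs $O(1)$.

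The conditional means range over a bounded set. The inner draws are bounded or Gaussian, and $g$ and $\ell$ satisfy uniform H\"older bounds. Hence a large and fine enough grid, with fine enough rounding, changes $\Delta_0,\dots,\Delta_L$ by arbitrarily little in $L^2$, uniformly over instances. We double $C_*$ before choosing $L$ and the grid. The bounds of Lemma~\ref{lem:levels} then hold for the rounded procedures up to level $L$.

\paragraph{Correctness.} By Markov's inequality and the sampling guarantee, $|m-\mu|\le10C_*\sqrt S$ with probability at least $0.98$. On this event the true string lies in $\calW_m$. The readout then has error at most $\eps/2$ with probability at least $0.98$, and the bias is at most $\eps/2$. So Algorithm~\ref{alg:main} succeeds with probability at least $0.96$.

\paragraph{Cost.} Apply Lemma~\ref{lem:price} on $\calW_m$ to $\Delta_0-m$ and to $\Delta_1,\dots,\Delta_L$. For every $m$, this gives
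\[
|F|_{\rm q}=O\Big(B\sqrt V+\sum_{l=0}^Lh_l\big(1+Q(h_l)\big)\Big).
\]
If $h_l\ge2\eps$, then $h_lQ(h_l)\le2\int_{h_l/2}^{h_l}Q$. The other $O(1)$ levels have $h_l=\Theta(\eps)$, so for them $h_lQ(h_l)=O(\int_\eps^{2\eps}Q)$. Hence $|F|_{\rm q}=O(\Lambda)$, and the readout costs $O(\Lambda/\eps)$. The pilot costs $O(\Lambda/\sqrt S)$. Taking the median of $O(\log(1/\delta))$ independent runs completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
For $s=1$, put $h_*=K\sqrt{V/d}$. Then $Q(h)=K\sqrt{dV}\min\{1/h,h_*/h^2\}$. For $\eps\le\sqrt S/2$, the integral of this minimum is $\Theta(h_*/\eps)$ if $h_*\le\eps$, and $\Theta(1+\log(\min\{\sqrt S,h_*\}/\eps))$ otherwise. This gives \eqref{eq:lip}.

For $K=V=S=1$, the function $hQ(h)$ equals $\sqrt d\,h^{1-1/s}$ below $d^{-s/2}$ and $h^{1-2/s}$ above it. Integrate it against $dh/h$ over $[\eps,1]$. For $s<1$, the integral is comparable to the value at $\eps$. For $1<s<2$, it is comparable to the value at $\max\{\eps,d^{-s/2}\}$. For $s=2$, it is $\Theta(\log(1+\min\{d,1/\eps\}))$.
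\end{proof}

\section{Lower Bound for Nested Expectations}\label{app:lower}

We prove Theorem~\ref{thm:lower}. Several ingredients have precedents. Keeping the input in superposition and bounding commutators with queries is the adversary method \cite{Amb,HLS}. Growth bounds on acceptance probabilities give small-error lower bounds in \cite{BCWZ}. Limited independence gives quantum testing lower bounds in \cite{BFNR}. Our nested spaces of piecewise polynomials are modeled on \cite{Alp}. That Lipschitz functions need not preserve commutator bounds is classical; see \cite{AP}.

\subsection{A testing lemma and the linear terms}

\begin{lemma}\label{lem:test}
There are absolute constants $c,\delta_0>0$ with the following property. Let $v$ be a unit vector and $H$ a bounded self-adjoint operator. Let $(O_i)$ be finitely many commuting self-adjoint unitaries with $\|[H,O_i]\|\le1$. For $t\in\R$, generate $N$ independent blocks of signs, each by measuring all the $O_i$ in the state $e^{-\ii tH}v$. Let $P(t)$ be the acceptance probability of an algorithm that makes $T$ phase queries to these signs. Suppose $0<\delta\le\delta_0$, $t_0>0$, and
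\[
t_0\|H\|\le1,\qquad P\le2\delta\ \text{ on }[-t_0,0],\qquad P(t_0)\ge1/2.
\]
Then $T\ge c\log(1/\delta)/t_0$.
\end{lemma}

\begin{proof}
Include the identity among the $O_i$ to allow controlled queries. Keep the $N$ systems unmeasured, and implement a query as $\sum_{x,i}|x,i\rangle\langle x,i|\otimes O_i^{(x)}$, where $O_i^{(x)}$ acts on system $x$. The $O_i$ commute, so this does not change $P(t)$.

Now conjugate by $(e^{\ii tH})^{\otimes N}$. The initial state no longer depends on $t$, and each $O_i$ becomes $O_i(t)=e^{\ii tH}O_ie^{-\ii tH}$. Queries are self-adjoint for real $t$. So $P(t)$ is a matrix element of a product of $2T$ such queries and fixed contractions. This expression is entire in $t$.

For complex $|t|\le2t_0$, we have $\|O_i'(t)\|\le e^4$, and so $\|O_i(t)\|\le1+2e^4t_0$. Hence $|P(t)|\le\exp(4e^4Tt_0)$ on that disk. Remove the slit $[-t_0,0]$ from the disk, and let $\omega\in(0,1)$ be the harmonic measure of the slit at $t_0$. By scaling, $\omega$ is an absolute constant. The subharmonic function $\log|P|$ is at most the harmonic average of its boundary bounds (the two-constants theorem \cite[Section 4.3]{Ran}). Thus
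\[
1/2\le P(t_0)\le(2\delta)^\omega\exp(4e^4Tt_0).
\]
Taking logarithms proves the claim.
\end{proof}

From now on we assume $\delta\le\delta_0$. Larger $\delta\le1/3$ reduces to this case by a constant number of repetitions.

Apply the lemma to one qubit, with $O$ the Pauli $Z$ matrix, $H$ equal to $-1/2$ times the Pauli $Y$ matrix, and $v=|+\rangle$. Each sign then has mean $\sin t$. Suppose an algorithm estimates the average of $N$ signs within $\eta\le1/8$. Accept when its output exceeds $2\eta$. For large $N$, the hypotheses hold with $t_0=8\eta$. This recovers the known bound $\Omega(\log(1/\delta)/\eta)$ for estimating an average of signs $w_1,\dots,w_N$.

Let $X,Y$ be independent and uniform on $\{1,\dots,N\}$. The instances $g(x,z)=\sqrt S\,w_x$, $\phi=0$ give the lower bound $\Omega(\sqrt S\log(1/\delta)/\eps)$. If $B\sqrt V\ge\sqrt S$, we also use $g(x,z)=Bz_1$ and $\phi(x,y)=(\sqrt Vw_y/2,0,\dots,0)$. So for $\eps\le\sqrt S/16$, the cost $T$ of any algorithm satisfies
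\begin{equation}\label{eq:linear}
T=\Omega\big((\sqrt S+B\sqrt V)\log(1/\delta)/\eps\big).
\end{equation}
It remains to obtain the integral in \eqref{eq:Lambda}.

\subsection{Digits with matching moments}

If $d\ge32$, set $k=d$ and $n=\lfloor k/32\rfloor$. Otherwise set $k=n=1$. In both cases $d/32\le k\le d$ and $n\le k\le64n$.

\begin{lemma}\label{lem:digits}
There is a prime $q\ge2^{40}$, independent of $d$, and there are probability measures $\pi_+,\pi_-$ with disjoint finite supports in $[0,q-1]^k$, such that:
\begin{enumerate}
\item[(a)] Distinct points in the union of the supports are at distance at least $6\sqrt k$.
\item[(b)] Up to total degree $8n$, both measures have the moments of the uniform law on $\{0,\dots,q-1\}^k$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k=1$, take the Gaussian quadrature rules with five and six nodes for the uniform law on $\{0,\dots,q-1\}$. They have positive weights and are exact through degree nine. As $q\to\infty$, the nodes divided by $q$ converge to the zeros of the fifth and sixth Legendre polynomials on $[0,1]$. These eleven zeros are distinct, so (a) holds for all large $q$.

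For $k\ge32$, put $m=\lfloor k/2\rfloor$. Choose $G\in\mathbb F_q^{m\times k}$ and $u\in\mathbb F_q^k$ uniformly and independently. Call a vector in $\mathbb F_q^k$ \emph{short} if it is the residue of an integer vector of length at most $6\sqrt k$. Such integer vectors have $\ell_1$ norm at most $6k$, so there are at most $2^k\binom{7k}k\le2^{8k}$ of them. The probability that $yG+tu$ is short for some nonzero $(y,t)\in\mathbb F_q^{m+1}$ is therefore at most $2^{8k}q^{m+1-k}\le2^{-2k}$. The probability that some set of at most $k/4$ columns of $G$ is linearly dependent is at most $2^kq^{k/4-m}\le2^{-4k}$.

Fix $G$ and $u$ avoiding both events. Let $\pi_+$ be uniform on the row space of $G$, and let $\pi_-$ be uniform on its translate by $u$. The absence of short vectors gives disjointness and (a). Under either measure, any $8n\le k/4$ coordinates are independent and uniform, which gives (b).
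\end{proof}

Fix $L\ge1$. Independently for $l=1,\dots,L$, draw a uniform sign $\sigma_l$ and a digit $c_l\sim\pi_{\sigma_l}$. Note that $c_l$ determines $\sigma_l$. Let $\theta^{(L)}$ be uniform on $[0,1]^k$ and independent of the digits, and define
\[
\theta^{(l-1)}=(c_l+\theta^{(l)})/q,\qquad \theta=\theta^{(0)}.
\]
Call this probability space $(\Omega,\nu)$. Each $\theta^{(l)}$ lies in $[0,1]^k$ and is independent of $c_{\le l}=(c_1,\dots,c_l)$.

A uniform integer digit followed by a uniform remainder is uniform on the cube. So (b) and downward induction give, for $0\le l<L$:
\begin{equation}\label{eq:moments}
\text{given $c_{\le l}$ and $\sigma_{l+1}$, the moments of $\theta^{(l)}$ up to degree $8n$ are those of Lebesgue measure on $[0,1]^k$.}
\end{equation}

\subsection{Almost orthogonality of the scales}

We identify bounded functions on $\Omega$ with multiplication operators on $L^2(\nu)$. Let $\calV_l^t$ be the space of polynomials of total degree at most $t$ in $\theta^{(l)}$, with coefficients that are arbitrary functions of $c_{\le l}$. Let $P_l^t$ be the orthogonal projection onto it, with $P_l^t=0$ for $t<0$. We have $\calV_l^t\subset\calV_{l+1}^t$, and $P_l^t$ commutes with functions of $c_{\le l}$. For $0\le l<L$, define
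\[
\Pi_l=P_l^{4n}-P_l^n,\qquad A_l=\sum_{t=2n}^{3n-1}P_l^t.
\]
Then $\|A_l\|\le n$, and $A_l1=n$ for the constant function $1$.

\begin{lemma}\label{lem:orth}
We have $A_l\sigma_{l+1}1=0$, $\ \|\sum_l\sigma_{l+1}\Pi_l\sigma_{l+1}\|\le1$ and $\|\sum_l\Pi_l\|\le2$.
\end{lemma}

\begin{proof}
By \eqref{eq:moments}, $\sigma_{l+1}\calV_l^{4n}$ is orthogonal to $\calV_l^{4n}$. This gives the first claim. Since $\sigma_{l+1}\calV_l^{4n}\subset\calV_{l+1}^{4n}$, these spaces are mutually orthogonal for different $l$. This gives the second claim. The third needs an inequality showing that polynomials lose degree when restricted to small cubes.

\paragraph{Restriction to small cubes.} On polynomials in $L^2([0,1]^k)$, let $\sfN$ multiply each product of Legendre polynomials by its total degree. Let $1/\rho$ be an integer, let $o$ be uniform on $\{0,\rho,\dots,1-\rho\}^k$, and put $f_o(y)=f(o+\rho y)$. We claim that
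\begin{equation}\label{eq:degree}
\E_o\ip{f_o}{\sfN f_o}\le\sqrt{2\rho}\,\ip f{\sfN f}.
\end{equation}
In one variable, Legendre's equation gives $\mathcal E(f):=\int_0^1y(1-y)|f'(y)|^2dy=\ip f{\sfN(\sfN+1)f}$. For $o<u<o+\rho$,
\[
\frac{(u-o)(o+\rho-u)}{\rho}=\Big(\frac1{u-o}+\frac1{o+\rho-u}\Big)^{-1}\le u(1-u).
\]
A change of variables therefore gives $\E_o\mathcal E(f_o)\le\rho\,\mathcal E(f)$. Let $J$ be the isometry $f\mapsto(f_o)_o$ on polynomials of bounded degree, and let $\sfN$ act on each component of its image. Since $\sfN^2\le\sfN(\sfN+1)\le2\sfN^2$,
\[
(J^*\sfN J)^2\le J^*\sfN^2J\le2\rho\,\sfN^2.
\]
The square root is operator monotone, so $J^*\sfN J\le\sqrt{2\rho}\,\sfN$. In $k$ variables, the isometry is $J^{\otimes k}$ and $\sfN$ is a sum over coordinates. Summing the one-variable inequality proves \eqref{eq:degree}.

\paragraph{Comparing two scales.} Let $l<l'$ and $\rho=q^{l-l'}$, and take $f\in\calV_l^{4n}$. Condition on $c_{\le l}$, so that $f$ is a polynomial in $\theta^{(l)}=o+\rho\theta^{(l')}$. Here $o$ is a linear function of $c_{l+1},\dots,c_{l'}$.

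By \eqref{eq:moments}, $\Pi_{l'}f$ consists of the Legendre components of $f_o$ of degree greater than $n$. Its conditional squared norm is thus at most $n^{-1}\E\ip{f_o}{\sfN f_o}$. The integrand is a polynomial of degree at most $8n$ in $o$. By Lemma~\ref{lem:digits}(b), we may take $o$ uniform on the grid and apply \eqref{eq:degree}. Since $f$ has degree at most $4n$, averaging over $c_{\le l}$ gives $\|\Pi_{l'}f\|^2\le4\sqrt{2\rho}\,\|f\|^2$.

Hence $\|\Pi_{l'}\Pi_l\|\le3q^{-|l-l'|/4}$. The norm of $\sum_l\Pi_l$ equals the norm of the block matrix $(\Pi_l\Pi_{l'})_{l,l'}$. By the row-sum bound, this is at most $1+6\sum_{j\ge1}q^{-j/4}\le2$.
\end{proof}

\subsection{The effect on one sample}

Let $0<\alpha\le1/64$. A sample will be a vector of $k$ independent signs with mean $\alpha\theta$. Its amplitude vector is $\Psi=\Psi(\alpha\theta)$, where
\[
\Psi(u)=\bigotimes_{j=1}^k\Big(\sqrt{(1+u_j)/2},\ \sqrt{(1-u_j)/2}\Big)\in\mathbb C^{2^k}.
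\]
A bounded function $f:\Omega\to\mathbb C^{2^k}$ acts by multiplication from $L^2(\nu)$ to $L^2(\nu)\otimes\mathbb C^{2^k}$, with norm $\|f\|_\infty$. We write $[A,f]=(A\otimes I)f-fA$ and suppress identity factors. Define
\[
\kappa_l=\alpha q^{-l},\qquad\beta_l=\sqrt k\,\kappa_l,\qquad\lambda_l=\frac1{\beta_l+\beta_l^2},\qquad W=\sum_{l=0}^{L-1}\lambda_lA_l\sigma_{l+1}.
\]

\begin{lemma}\label{lem:comm}
The norms $\|[W,\Psi]\|$ and $\|[W^*,\Psi]\|$ are bounded by an absolute constant.
\end{lemma}

\begin{proof}
Fix $l$ and drop it from the notation until the last step.

\paragraph{Polynomials.} Let $f$ be a vector-valued polynomial in $\theta^{(l)}$ of degree at most $m\ge1$, with coefficients depending on $c_{\le l}$. Both $f$ and its adjoint raise degrees by at most $m$. Therefore
\begin{equation}\label{eq:band}
[P^t,f]=(P^t-P^{t-m})f(P^{t+m}-P^t)-(P^{t+m}-P^t)f(P^t-P^{t-m}).
\end{equation}
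As $t$ ranges over one residue class modulo $m$, the terms of either type have orthogonal domains and orthogonal ranges. Summing over the classes gives
\begin{equation}\label{eq:bern}
\|[A,f]\|\le2m\|f\|_\infty.
\end{equation}
Taking $m=n$ in \eqref{eq:band} also shows that $[A,f]=\Pi[A,f]\Pi$ whenever $f$ has degree at most $n$.

\paragraph{Taylor expansion.} Write $\alpha\theta=o+\kappa y$, where $y=\theta^{(l)}$ and $o\in[0,\alpha]^k$ depends on $c_{\le l}$. For complex $|\zeta|\le1/4$, each $u_j=o_j+\zeta y_j$ has $|u_j|\le1/2$, and so $|1\pm u_j|\le1\pm\operatorname{Re}u_j+|\zeta|^2$. It follows that
\[
\|\Psi(o+\zeta y)\|^2=\prod_j\frac{|1+u_j|+|1-u_j|}2\le e^{k|\zeta|^2}.
\]
Expand $\Psi=\sum_{m\ge0}\Psi_m$ in homogeneous polynomials of $y$. Cauchy's estimate gives
\begin{equation}\label{eq:cauchy}
\|\Psi_m\|_\infty\le(\kappa/R)^me^{kR^2/2}\qquad(0<R\le1/4).
\end{equation}
The term $\Psi_0$ commutes with $A$.

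If $\beta\le1/8$, take $R=1/(4\sqrt k)$. Then $\|\Psi_m\|_\infty\le2(4\beta)^m$, and \eqref{eq:bern} gives $\|[A,\Psi]\|=O(\beta)$.

If $\beta>1/8$, take $R=2\kappa$ and $D=\lceil3\beta^2\rceil$. Then $\|\Psi_m\|_\infty\le2^{D-m}$. Since $\Psi$ is a unit vector, the partial sum $\Psi_{\le D}$ has norm at most $2$. Apply \eqref{eq:bern} to this partial sum and to each later term:
\[
\|[A,\Psi]\|\le4D+\sum_{m>D}2m\,2^{D-m}=O(\beta^2).
\]
In both cases, $\lambda\|[A,\Psi]\|=O(1)$.

Finally, take $R=1/8$ in \eqref{eq:cauchy}. Using $k\le64n$ and $8\kappa\le1/8$, the tail beyond degree $n$ satisfies
\[
\|[A,\Psi_{>n}]\|\le2n\|\Psi_{>n}\|_\infty\le4n(8\kappa)^{n+1}e^{n/2}=O(\kappa^2).
\]

\paragraph{Summing the scales.} Split $\Psi$ at degree $n$ and use $\lambda_l\le1/\kappa_l$. The preceding bounds give
\[
\lambda_l[A_l,\Psi]=\Pi_lM_l\Pi_l+E_l,\qquad\|M_l\|=O(1),\qquad\|E_l\|=O(\kappa_l).
\]
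The norms of the $E_l$ have a bounded sum. Since $\sigma_{l+1}$ commutes with $\Psi$, we have $[W,\Psi]=\sum_l\lambda_l[A_l,\Psi]\sigma_{l+1}$. Factor its main part as a row of operators, a block diagonal, and a column. Lemma~\ref{lem:orth} then gives
\[
\Big\|\sum_l\Pi_lM_l\Pi_l\sigma_{l+1}\Big\|\le\Big\|\sum_l\Pi_l\Big\|^{1/2}\max_l\|M_l\|\ \Big\|\sum_l\sigma_{l+1}\Pi_l\sigma_{l+1}\Big\|^{1/2}=O(1).
\]
For $W^*$, the factor $\sigma_{l+1}$ stands on the left, and the same estimate applies.
\end{proof}

\subsection{The hard instances}

We now choose the scales. In the rest of this appendix, $r_l$ and $h_l$ denote
\[
r_0=\min\{r(\sqrt S),\sqrt V/128\},\qquad r_l=r_0q^{-l},\qquad h_l=Kr_l^s.
\]
Set $\alpha=2r_0/\sqrt V\le1/64$. Then $\kappa_l=2r_l/\sqrt V$, so
\begin{equation}\label{eq:match}
n\lambda_l=\Theta\big(\min\{\sqrt k/\kappa_l,\ 1/\kappa_l^2\}\big)=\Theta(Q(h_l)).
\end{equation}

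\begin{lemma}\label{lem:g}
There is $b_0>0$, depending only on $s$, and a smooth compactly supported $g:\R^k\to\R$ satisfying Assumption 1 and $|g|\le\sqrt S$, such that on $\Omega$,
\[
g(r_0\theta/\sqrt k)=F:=b_0\sum_{l=0}^{L-1}h_l\sigma_{l+1}.
\]
\end{lemma}

\begin{proof}
Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,4]$ and to $0$ on $[9,\infty)$. To each possible prefix $c=(c_1,\dots,c_{l+1})$, attach the center $z_c=r_0k^{-1/2}\sum_{i\le l+1}q^{-i}c_i$ and the sign $\sigma(c)$ of its last digit. Define
\[
g_l(z)=h_l\sum_{c=(c_1,\dots,c_{l+1})}\sigma(c)\,\chi\big(\|z-z_c\|^2/r_{l+1}^2\big),\qquad g=b_0\sum_{l<L}g_l.
\]
Each bump is constant on the inner ball of radius $2r_{l+1}$ and vanishes outside the open ball of radius $3r_{l+1}$. Prefixes that differ only in the last digit have centers at least $6r_{l+1}$ apart. Appending a digit moves the center by at most $r_{l+1}$, so the new bump is supported inside the inner ball of the old one.

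It follows that bumps of one level are disjoint, and that $g_l(r_0\theta/\sqrt k)=h_l\sigma_{l+1}$. It also follows that, at any point, at most one $g_l$ has a nonzero first or second derivative. In operator norm, $\|\nabla^ig_l\|=O(Kr_l^{s-i})$ for $i=0,1,2$, with no dependence on $k$.

For $s=1$ and $s=2$, these facts bound the gradient and the Hessian of $\sum_lg_l$, respectively, by $O(K)$. For other $s$, let $i=\lfloor s\rfloor$ and $u=\|z-z'\|$. Summing two geometric series gives
\[
\sum_l\|\nabla^ig_l(z)-\nabla^ig_l(z')\|=O\Big(K\sum_l\min\{r_l^{s-i},\,r_l^{s-i-1}u\}\Big)=O(Ku^{s-i}).
\]
Moreover, $\sum_l|g_l|=O(h_0)=O(\sqrt S)$. If $s>1$, then $\sum_l\|\nabla g_l\|=O(Kr_0^{s-1})=O(B)$, because $B\ge KV^{(s-1)/2}$. A small enough $b_0$ gives all the required bounds.
\end{proof}

Extend $g$ to $\R^d$ by ignoring the remaining coordinates. Let $X,Y$ be independent and uniform on $\{1,\dots,N\}$. For a table of vectors $w_{x,y}\in\{-1,1\}^k$, set
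\begin{equation}\label{eq:instance}
\phi(x,y)=\frac{\sqrt V}{2\sqrt k}\,(w_{x,y},0,\dots,0).
\end{equation}
Since $\|\phi\|=\sqrt V/2$ and $|g|\le\sqrt S$, every table gives an instance satisfying Assumptions 1--5. Only $\phi$ depends on the table.

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $C_0\ge16$ be a large constant depending on $s$, and put $c_s=1/C_0$. Let $L$ be the number of indices $l\ge0$ with $h_l\ge C_0\eps$. We first check that
\begin{equation}\label{eq:sum}
\int_\eps^{\sqrt S}Q(h)\,dh=O\Big(\sqrt S+\sum_{l<L}h_lQ(h_l)\Big).
\end{equation}
If $h_0<\sqrt S$, then $r_0=\sqrt V/128$ and $Q(h_0)=O(1)$. So the range above $h_0$ contributes $O(\sqrt S)$. If $L=0$, then $h_0<C_0\eps\le\sqrt S$, and $Q(\eps)=O(1)$ as well. If $L\ge1$, the points $h_0,\dots,h_{L-1},\eps$ have bounded consecutive ratios, so the remaining integral is bounded by a constant times the sum. This proves \eqref{eq:sum}.

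By \eqref{eq:linear}, \eqref{eq:match} and \eqref{eq:sum}, it suffices to assume $L\ge1$ and prove
\[
T=\Omega(\Sigma\log(1/\delta)/\eps),\qquad\Sigma:=n\sum_{l<L}\lambda_lh_l.
\]

\paragraph{Observables.} After a Hadamard transform on the answer register, a query to $w_{x,y}$ is a phase query to the parities $\prod_{j\in J}(w_{x,y})_j$, for $J\subseteq\{1,\dots,k\}$. We realize the parities of one row $x$ as commuting observables on
\[
L^2(\nu)\otimes\big(\mathbb Ce\oplus\mathbb C^{2^k}\big)^{\otimes N},
\]
where $e$ is an extra unit vector.

At each point of $\Omega$, the reflection $U=I-(\Psi-e)(\Psi-e)^*$ exchanges $e$ and $\Psi$. Let $U_y$ apply it to register $y$. Let $D_{y,J}$ be the diagonal parity operator on that register, extended to fix $e$. Set $O_{y,J}=U_yD_{y,J}U_y$. These are commuting self-adjoint unitaries.

For a unit vector $f\in L^2(\nu)$, measuring them in the state $f\otimes e^{\otimes N}$ gives the parities of the following random row. First draw a point of $\Omega$ from $|f|^2\nu$. Then draw $N$ independent vectors, each consisting of independent signs with mean $\alpha\theta$.

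Put $H=b_1(W-W^*)/\ii$, acting on the factor $L^2(\nu)$. It is self-adjoint, and the product rule gives
\[
\|[H,O_{y,J}]\|\le2\|[H,U]\|\le4\sqrt2\,\|[H,\Psi]\|.
\]
By Lemma~\ref{lem:comm}, an absolute constant $b_1>0$ makes this at most $1$. Since $\lambda_{l+1}\ge q\lambda_l$, we also have
\begin{equation}\label{eq:H}
\|H\|=O(n\lambda_{L-1})=O(\Sigma/h_{L-1}).
\end{equation}

\paragraph{Motion of the target.} Let $v_t=e^{-\ii tH}1$ and $m(t)=\ip{v_t}{Fv_t}$. Lemma~\ref{lem:orth} gives $W1=0$. Using $A_l1=n$ and the independence of the signs,
\[
\ip1{[W,F]1}=\sum_l\lambda_l\,n\,\E_\nu[\sigma_{l+1}F]=b_0\Sigma.
\]
Since $[W^*,F]=-[W,F]^*$, it follows that
\[
m'(0)=\ip1{\ii[H,F]1}=2b_0b_1\Sigma.
\]
The signs $\sigma_1,\dots,\sigma_l$ commute with $A_l$, so $\|[A_l,F]\|\le2nb_0\sum_{i\ge l}h_i=O(nh_l)$. Hence $\|[H,F]\|=O(\Sigma)$, and $|m''(t)|=O(\|H\|\Sigma)$ for all real $t$.

Set $t_0=8\eps/m'(0)$. By \eqref{eq:H}, $t_0\|H\|=O(\eps/h_{L-1})=O(1/C_0)$. The constants in this bound and in the bound on $m''$ do not depend on $C_0$. Choose $C_0$ large enough that $t_0\|H\|\le1$ and $m'\ge m'(0)/2$ on $[-t_0,t_0]$. Then
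\[
m(t)\le m(0)\quad\text{for }-t_0\le t\le0,\qquad m(t_0)\ge m(0)+4\eps.
\]

\paragraph{The test.} Generate the $N$ rows in \eqref{eq:instance} independently from $v_t\otimes e^{\otimes N}$. Given the point $\theta$ of row $x$, the first $k$ coordinates of $\gamma(x)$ have mean $r_0\theta/\sqrt k$ and total variance at most $V/N$. The function $g$ is bounded and Lipschitz, and the terms of $\mu=N^{-1}\sum_xg(\gamma(x))$ are independent. So for all large $N$, uniformly in $t$, we have $|\mu-m(t)|\le\eps/2$ with probability at least $1-\delta$.

Run the estimation algorithm, and accept if its output exceeds $m(0)+2\eps$. The acceptance probability is at most $2\delta$ on $[-t_0,0]$ and at least $1-2\delta\ge1/2$ at $t_0$. Lemma~\ref{lem:test} now gives
\[
T=\Omega(\log(1/\delta)/t_0)=\Omega(\Sigma\log(1/\delta)/\eps).\qedhere
\]
\end{proof}

\end{document}
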